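# The College Application Problem with Correlated Admissions

Claude

*Autonomous unpublished manuscript*

## Abstract

A student with a limited budget must choose where to apply so as to maximize the expected utility of her best offer. Efficient algorithms are known when admissions decisions are independent and when they are perfectly correlated. Between these extremes, the best guarantee we know of is the ratio $1-1/e$ of generic submodular maximization. We study factor models, in which each college compares its own linear combination of $d$ uncertain attributes of the student against an independent random cutoff. The cutoffs may have any distributions, and the attributes may have any log-concave distribution (any distribution at all if $d=1$). When application fees are equal or are bounded integers, we prove that a portfolio that cannot be improved by exchanging a constant number of schools is $(1-\varepsilon)$-optimal. This yields a polynomial-time approximation scheme for every fixed $d$ whenever the fees lie within a constant ratio. We also show that no fully polynomial scheme exists unless P = NP, even with one factor, equal fees, and equal utilities. For one factor, a second approximation scheme accommodates arbitrary fees.

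## 1 Introduction

The subject of this paper is the optimization problem

$$
\begin{aligned}
\text{maximize}\quad & v(\mathcal X)=\operatorname E\bigl[\max\{t_jZ_j: j\in\mathcal X\}\bigr]\\
\text{subject to}\quad & \mathcal X\subseteq\mathcal C,\qquad g(\mathcal X)=\sum_{j\in\mathcal X}g_j\le H.
\end{aligned}\tag{1}
$$

A student selects a *portfolio* $\mathcal X$ from the schools $\mathcal C=\{1,\dots,m\}$. School $j$ has utility $t_j>0$ and application fee $g_j>0$, the budget is $H$, and $Z_j\in\{0,1\}$ indicates whether school $j$ would admit her. Kapur and Hong (2022) named (1) the college application problem and solved it for independent $Z_j$. With equal fees a greedy algorithm is exact, as Chade and Smith (2006) had also found, and with general fees there is a fully polynomial-time approximation scheme (FPTAS).

Independence requires the student to know everything about herself that more than one college will examine. She seldom does. She may have to apply before sitting her entrance examinations, and she cannot tell how her essays and references compare with those of other applicants. Let $\theta\in\mathbb R^d$ collect these unknown attributes. We assume that the $Z_j$ are independent *given* $\theta$, with

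$$
\Pr[Z_j=1\mid\theta]=f_j(\theta)=F_j(a_j\cdot\theta),\tag{2}
$$

where $a_j$ holds the weights used by school $j$ and $F_j$ is nondecreasing. One can think of $F_j$ as the distribution function of the school's cutoff.

Two extremes of this model are understood. Constant $F_j$ give independence. If $d=1$ and the cutoffs are known, we obtain the common-score model, for which Ali and Shorrer (2025) give an exact polynomial-time algorithm. Che et al. (2025) survey the role of these algorithms in empirical work on school choice and note that the methods built on independence break down under correlation. For the models in between, even a single Gaussian score with Gaussian cutoffs, we know of no guarantee beyond the ratio $1-1/e$ that follows from submodularity (Sviridenko 2004).

Our main result is that *locally optimal portfolios are nearly globally optimal*. Suppose that $\theta$ is log-concave and the fees are equal. Then there is a number $b$, depending only on $d$ and $\varepsilon$, such that any portfolio that cannot be improved by exchanging at most $b$ schools is $(1-\varepsilon)$-optimal. The number $b$ does not depend on the size of the market, the budget, the utilities, the weights, or the distributions. Local search is therefore a polynomial-time approximation scheme (PTAS), and it needs only the ability to evaluate $v$. The result covers, for example, every multivariate probit model whose covariance is a diagonal covariance matrix plus one of fixed rank.

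### 1.1 Methodological orientation

Approximation schemes are known for selecting *independent* random variables with a large expected maximum (Mehta et al. 2020; Segev and Singla 2021; Liu 2026). They exploit the fact that independent variables compete with one another only in a bounded range of utility scales. Correlation removes this feature. Two selective schools can be close substitutes even though either one admits the student with tiny probability, and a portfolio can draw comparable value from many such scales. Under independence, Larroucau and Ríos (2020) showed that single exchanges suffice to certify optimality. Our theorem is an approximate counterpart of their result under correlation.

With known cutoffs and equal utilities, (1) asks for a collection of halfspaces whose union has maximum measure. Local search is an established tool for geometric covering and packing (Mustafa and Ray 2010; Chan and Har-Peled 2012). It is a PTAS for covering a finite point set by halfspaces in dimension at most three (Badanidiyuru et al. 2012; Chaplick et al. 2018). We borrow from this literature the plan of dividing two solutions into small, balanced exchanges. Its planarity arguments are unavailable here, since the problem is APX-hard in dimension four (Badanidiyuru et al. 2012). Our theorem implies that log-concavity removes this obstruction in every fixed dimension. For other geometric coverage problems, see Bringmann et al. (2017) and Bhore et al. (2026).

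Random cutoffs create a further difficulty: every school interacts with every other, and many weak interactions can add up to a strong one. We handle this by classifying the values of $\theta$ by *depth*, using a functional form of the Macbeath regions of convex geometry (Macbeath 1952; Bárány and Larman 1988; see Pafis 2026 for cap coverings of log-concave measures). At shallow points, essentially only one small group of schools matters. At deep points, after a few schools are set aside, the student either expects many offers or has only long shots. In each case, the effect of a large exchange is nearly accounted for by the effects of small ones.

### 1.2 Structure of this paper

Section 2 defines the model and bounds the error incurred by splitting an exchange into parts. Section 3 develops the geometry. Section 4 treats equal and nearly equal fees. It rules out an FPTAS (Theorem 1), proves the main result (Theorem 2), and shows that neither log-concavity nor the linear form of (2) can simply be dropped. Section 5 gives a PTAS for one factor and arbitrary fees. Section 6 lists what remains open.

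## 2 Notation and preliminary results

Throughout, each $g_j\le H$ and $g(\mathcal C)>H$. The utility of attending no college is zero, which loses no generality (Kapur and Hong 2022, Lemma 1). The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

### 2.1 The factor model

**Definition 1** (Factor market). In a *$d$-factor market*, $\theta$ has a law $\mu$ with a log-concave density $\rho$ on $\mathbb R^d$. Given $\theta$, the $Z_j$ are independent and satisfy (2), where $a_j\ne0$ and $F_j:\mathbb R\to[0,1]$ is nondecreasing.

When $d=1$, log-concavity is no restriction, because every real random variable is a nondecreasing function of a uniform one. A *halfspace* may be open, closed, or all of $\mathbb R^d$. Thus every nonempty set $\{f_j\ge y\}$ is a halfspace.

### 2.2 The objective as an integral

Let $\nu$ be the product of $\mu$ and Lebesgue measure on $\mathbb R^d\times(0,\infty)$. At a point $(\theta,s)$, define

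$$
p_j=f_j(\theta)\,\mathbf 1[s\le t_j],\qquad q_{\mathcal X}=\prod_{j\in\mathcal X}(1-p_j),\qquad N_{\mathcal X}=\sum_{j\in\mathcal X}p_j .
$$

Call an admission to a school with $t_j\ge s$ an *offer*. Given $\theta$, offers are independent with probabilities $p_j$. Hence $q_{\mathcal X}$ is the probability that $\mathcal X$ yields no offer, and $N_{\mathcal X}$ is the expected number of offers.

**Proposition 1** (Integral form of the valuation). *We have*

$$
v(\mathcal X)=\int(1-q_{\mathcal X})\,d\nu,\qquad \int\min\{1,N_{\mathcal X}\}\,d\nu\le2v(\mathcal X).\tag{3}
$$

*The function $v$ is nondecreasing and submodular, and for disjoint sets $\mathcal R_i\subseteq\mathcal X$,*

$$
\sum_i\bigl(v(\mathcal X)-v(\mathcal X\setminus\mathcal R_i)\bigr)\le v(\mathcal X).\tag{4}
$$

*Proof.* The equality in (3) is the tail formula for an expectation. The inequality follows from $1-q_{\mathcal X}\ge1-e^{-N_{\mathcal X}}$. For $j\notin\mathcal X$, the marginal value of $j$ is $\int q_{\mathcal X}p_j\,d\nu$, which is nonnegative and nonincreasing in $\mathcal X$. Finally, $q_{\mathcal X\setminus\mathcal R_i}-q_{\mathcal X}$ is the probability that $\mathcal X$ yields an offer and all its offers come from $\mathcal R_i$. These events are disjoint, which gives (4). ∎

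### 2.3 Splitting an exchange

Let $\mathcal X$ and $\mathcal Y$ be portfolios, and partition their symmetric difference $\mathcal X\triangle\mathcal Y$ into sets $\mathcal G_1,\dots,\mathcal G_r$ of size at most $b$. The $i$th *exchange* turns $\mathcal X$ into $\mathcal X\triangle\mathcal G_i$. Define

$$
\operatorname{err}=(q_{\mathcal X}-q_{\mathcal Y})-\sum_i(q_{\mathcal X}-q_{\mathcal X\triangle\mathcal G_i}),
$$

so that

$$
v(\mathcal Y)-v(\mathcal X)=\sum_i\bigl(v(\mathcal X\triangle\mathcal G_i)-v(\mathcal X)\bigr)+\int\operatorname{err}\,d\nu.\tag{5}
$$

**Lemma 1** (Exchange error). *The following hold at every point.*

*(a) $\operatorname{err}\le1-q_{\mathcal Y}\le 1$.*

*(b) $\operatorname{err}\le N_{(\mathcal X\triangle\mathcal Y)\setminus\mathcal G_i}$ for each $i$.*

*(c) Let $\varepsilon\in(0,1)$, $T=4b/\varepsilon$, $\delta=\varepsilon/(4bT)$, and $\mathcal A\subseteq\mathcal Y\setminus\mathcal X$. Suppose that*

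- *either $N_{\mathcal X}\ge T$, or $p_j<\delta$ for all $j\in\mathcal X\setminus\mathcal Y$; and*
- *either $N_{\mathcal Y\setminus\mathcal X}\ge T$, or $p_j<\delta$ for all $j\in\mathcal Y\setminus(\mathcal X\cup\mathcal A)$.*

*Then $\operatorname{err}\le\varepsilon\min\{1,N_{\mathcal X\cup\mathcal Y}\}+(T/\delta)\,q_{\mathcal X}N_{\mathcal A}$.*

*Proof.* Put $x_i=1-q_{\mathcal X\cap\mathcal G_i}$ and $y_i=1-q_{\mathcal Y\cap\mathcal G_i}$, with sums $x$ and $y$. Then $q_{\mathcal X}-q_{\mathcal X\triangle\mathcal G_i}=q_{\mathcal X\setminus\mathcal G_i}(y_i-x_i)$, so

$$
\operatorname{err}\le q_{\mathcal X}-q_{\mathcal Y}+\pi-q_{\mathcal X}\,y,\qquad\text{where }\pi=\sum_iq_{\mathcal X\setminus\mathcal G_i}\,x_i.\tag{6}
$$

Here $\pi$ is the probability that $\mathcal X$ yields an offer and all its offers come from a single $\mathcal G_i$. Thus $\pi\le1-q_{\mathcal X}$, which proves (a).

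For (b), let $\mathcal R=(\mathcal X\triangle\mathcal Y)\setminus\mathcal G_i$. Since $\mathcal X\triangle\mathcal G_i\supseteq\mathcal Y\setminus\mathcal R$,

$$
\operatorname{err}\le(q_{\mathcal X\triangle\mathcal G_i}-q_{\mathcal Y})+\sum_{k\ne i}x_k\le N_{\mathcal Y\cap\mathcal R}+N_{\mathcal X\cap\mathcal R}.
$$

For (c), first suppose that $N_{\mathcal X}\ge T$. By (6), $\operatorname{err}\le q_{\mathcal X}+\pi$, which is at most the probability that $\mathcal X$ yields at most $b$ offers. The number of offers has mean $N_{\mathcal X}\ge2b$ and variance at most $N_{\mathcal X}$. By Chebyshev's inequality, this probability is at most $4/T\le\varepsilon$.

Now suppose that $N_{\mathcal X}<T$. Then each $x_i\le\zeta$, where $\zeta=b\delta\le1/2$, so

$$
\pi=q_{\mathcal X}\sum_i\frac{x_i}{1-x_i}\le(1+2\zeta)\,q_{\mathcal X}\,x.
$$

(Case 1: $N_{\mathcal Y\setminus\mathcal X}\ge T$, or $p_j\ge\delta$ for some $j\in\mathcal A$.) Since $y_i\ge N_{\mathcal Y\cap\mathcal G_i}/b$, we have $y+(T/\delta)N_{\mathcal A}\ge4/\varepsilon$. By (6),

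$$
\operatorname{err}-(T/\delta)q_{\mathcal X}N_{\mathcal A}\le q_{\mathcal X}(1+2x-4/\varepsilon).
$$

If the right side is positive, then $N_{\mathcal X}\ge x\ge1$. Because $q_{\mathcal X}\le e^{-x}$, maximizing over $x$ shows that it is at most $2e^{-(4/\varepsilon+1)/2}\le\varepsilon$.

(Case 2: otherwise.) Each $y_i\le\zeta$, and $N_{\mathcal X\cup\mathcal Y}<2T$. Therefore

$$
q_{\mathcal Y}=q_{\mathcal X}\prod_i\frac{1-y_i}{1-x_i}\ge q_{\mathcal X}\,e^{x-(1+2\zeta)y}\ge q_{\mathcal X}\bigl(1+x-(1+2\zeta)y\bigr).
$$

By (6), $\operatorname{err}\le2\zeta(x+y)\le2\zeta N_{\mathcal X\cup\mathcal Y}\le4\zeta T\min\{1,N_{\mathcal X\cup\mathcal Y}\}$, and $4\zeta T=\varepsilon$. ∎

## 3 Halfspaces under a log-concave measure

We will arrange for (b) or (c) of Lemma 1 to give a small bound almost everywhere that matters. The tools for this are Lemmas 4, 5, and 7.

We use two standard facts. First, linear images of log-concave laws are log-concave. Second, a log-concave probability density $\psi$ on $\mathbb R^d$ with mean zero and identity covariance satisfies

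$$
c\,\mathbf 1[\,|x|\le c\,]\le\psi(x)\le Ce^{-c|x|}.\tag{7}
$$

The lower bound and the bound $\psi\le C$ are in Lovász and Vempala (2007, Theorem 5.14). The exponential decay follows from them. If $\psi(x)\ge\psi(0)/2$, then $\psi\ge c/2$ on the convex hull of $x$ and the ball of radius $c$, so $|x|\le C$. Beyond that radius, log-concavity along rays gives the decay.

### 3.1 Depth and shape

For an integrable log-concave function $\psi$, write $\|\psi\|=\int\psi$ and define the *depth* of a point $\theta$ by

$$
D_\psi(\theta)=\int\min\{\psi(x),\psi(2\theta-x)\}\,dx.
$$

Depth is nondecreasing in $\psi$. The integrand is log-concave and symmetric about $\theta$, so

$$
D_\psi(\theta)\le2\int_J\psi\qquad\text{for every halfspace }J\ni\theta.\tag{8}
$$

We abbreviate $D=D_\rho$, and $D_K=D_{\rho\mathbf 1_K}$ for a convex set $K$.

**Lemma 2** (Few points are shallow). *For every $x>0$, we have $\int_{\{D_\psi\le x\}}\psi\le Cx^c\|\psi\|^{1-c}$, with $c=1/(2d+2)$.*

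*Proof.* By scaling and an affine change of variables, assume that $\psi$ is a probability density satisfying (7). Let $\gamma\in(0,1)$ and $G=\{\psi\ge\gamma\}$. The mass outside $G$ is at most $\sqrt\gamma\int\sqrt\psi\le C\sqrt\gamma$.

For $z\in G$, log-concavity gives $\psi((1-\gamma)z)\ge\psi(z)^{1-\gamma}\psi(0)^\gamma\ge C^{-\gamma}\psi(z)$. Hence the set $(1-\gamma)G$ has mass at least $(1-\gamma)^dC^{-\gamma}\int_G\psi\ge1-C\sqrt\gamma$.

If $w$ lies in the ball on the left of (7), then $\psi((1-\gamma)z\pm\gamma w)\ge\min\{\psi(z),\psi(\pm w)\}\ge\gamma/C$. Thus $D_\psi\ge\gamma^{d+1}/C$ on $(1-\gamma)G$. Choose $\gamma$ to make this bound equal to $2x$. If that requires $\gamma\ge1$, the claim is trivial. ∎

The *moment matrix* of $\psi$ is the positive definite matrix of the quadratic form $\ell\mapsto\int\ell^2\psi/\|\psi\|$ on the $(d+1)$-dimensional space of affine functions. For a halfspace $J$ of positive measure, let $Q_J$ be the moment matrix of $\rho\mathbf 1_J$. Two matrices are *$M$-comparable* if $Q/M\preceq Q'\preceq MQ$. This relation is preserved by affine changes of variables.

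**Lemma 3** (Halfspaces through a deep point have similar shapes). *Consider halfspaces of positive measure.*

*(a) If $z\in J\cap J'$ and $D(z)\ge\eta\max\{\mu(J),\mu(J')\}$, then $Q_J$ and $Q_{J'}$ are $C\eta^{-6}$-comparable.*

*(b) Suppose that finitely many halfspaces of measure at most $\tau$ have pairwise $M$-comparable moment matrices. Then there is a log-concave function $\varphi$ with $\rho\le\varphi$ on their union and $\|\varphi\|\le C_M\tau$, where $C_M$ depends only on $d$ and $M$.*

*Proof.* (a) A log-concave real random variable $\xi$ with $\operatorname E\xi^2=1$ satisfies $\Pr[|\xi|\le x]\le Cx$. To see this, let $\sigma$ be its standard deviation and apply (7) in dimension one. If $\sigma\ge1/2$, the density is bounded. Otherwise $|\operatorname E\xi|>3/4$, and the density on $[-1/2,1/2]$ is at most $(C/\sigma)e^{-c/\sigma}\le C$. The case $\sigma=0$ is trivial.

Now suppose that $\psi_1,\psi_2$ are log-concave, $0\le\chi\le\min\{\psi_1,\psi_2\}$, and $\|\chi\|\ge(\eta/2)\max\{\|\psi_1\|,\|\psi_2\|\}$. If $\ell$ has mean square one under $\psi_1$, then $|\ell|\ge c\eta$ on at least half of the mass of $\chi$. Its mean square under $\psi_2$ is therefore at least $c\eta^3$. By symmetry, the two moment matrices are $C\eta^{-3}$-comparable.

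We may assume $\eta\le1$, since (8) gives $\eta\le2$. Take $\psi_1=\rho\mathbf 1_J$, $\psi_2(x)=\min\{\rho(x),\rho(2z-x)\}$, and $\chi=\psi_2\mathbf 1_J$, so that $\|\chi\|\ge D(z)/2$. Doing the same for $J'$ compares both $Q_J$ and $Q_{J'}$ with the moment matrix of $\psi_2$.

(b) Choose coordinates in which one of the moment matrices is the identity. Then each density $\rho\mathbf 1_J/\mu(J)$ has a mean of norm at most $\sqrt{dM}$ and a covariance between $I/M$ and $MI$. By (7), we may take

$$
\varphi(x)=C\tau M^{d/2}\exp\bigl(-c(|x|-\sqrt{dM})/\sqrt M\bigr).\qquad∎
$$

### 3.2 Shallow points carry little value

Lemma 2 concerns one halfspace at a time. The next lemma extends it to any number of overlapping halfspaces, with no loss in their number. It plays the role of a Solyanik estimate in harmonic analysis (see Hagelstein and Parissis 2014).

**Lemma 4** (Value of shallow points). *Let $W$ be a finite positive linear combination of indicators of halfspaces of measure at least $\tau$, or an increasing limit of such functions. Let $K$ be convex, let $\eta>0$, and put $S=\{\theta\in K:D_K(\theta)\le\eta\tau\}$. Then*

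$$
\int_S\min\{1,W\}\,d\mu\le C\eta^c\int\min\{1,W\}\,d\mu.
$$

*Proof.* By monotone convergence, assume that the combination is finite. Suppose first that all its halfspaces have measure in $[\tau,2\tau]$. Call $z$ *central* if $D(z)\ge c_1\tau$. By Lemma 2 applied to $\rho\mathbf 1_J$, we can choose $c_1=c_1(d)$ so that the central points of each halfspace $J$ have measure at least $\tau/2$.

For central $z$, let $U(z)$ be the union of the halfspaces of $W$ that contain $z$. Lemma 3 gives a log-concave $\varphi$ with $\|\varphi\|\le C\tau$ and $\rho\le\varphi$ on $U(z)$. The log-concave function $\psi=\min\{\rho\mathbf 1_K,\varphi\}$ equals $\rho$ on $U(z)\cap K$ and satisfies $D_\psi\le D_K$. By Lemma 2,

$$
\mu(U(z)\cap S)\le C\eta^c\tau.\tag{9}
$$

Given $\theta$, form $W_\theta$ from $W$ by keeping only the halfspaces that contain $\theta$ and scaling their coefficients down so that they sum to $\min\{1,W(\theta)\}$. Then $W_\theta(z)\le\min\{1,W(z)\}\,\mathbf 1[\theta\in U(z)]$. Integrating over central $z$ gives

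$$
\frac\tau2\min\{1,W(\theta)\}\le\int_{z\text{ central}}\min\{1,W(z)\}\,\mathbf 1[\theta\in U(z)]\,d\mu(z).
$$

Integrating over $\theta\in S$ and applying (9) proves the claim in this case.

In general, write $W=\sum_{k\ge0}W_k$, where $W_k$ collects the halfspaces with measure in $[2^k\tau,2^{k+1}\tau)$. Apply the special case to $W_k$ with parameters $2^k\tau$ and $2^{-k}\eta$. Since $\min\{1,W\}\le\sum_k\min\{1,W_k\}$ and $W_k\le W$, summing the geometric series finishes the proof. ∎

### 3.3 A small core controls the deep points

**Lemma 5** (Cores). *Let $\delta\in(0,1)$ and $T,u,\eta>0$. Every portfolio $\mathcal X$ has a subset $\mathcal A$, called its core, such that*

$$
|\mathcal A|\le\frac{(d+1)T\,v(\mathcal X)}{\delta^2u}
$$

*and the exceptional set*

$$
\bigl\{(\theta,s):\ sD(\theta)\ge u/\eta,\ \ N_{\mathcal X}<T,\ \ p_j\ge\delta\text{ for some }j\in\mathcal X\setminus\mathcal A\bigr\}
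$$

*has $\nu$-measure at most $C\eta^cv(\mathcal X)/\delta$.*

*Proof.* Let $K_s$ be the convex hull of $\{\theta:N_{\mathcal X}(\theta,s)<T\}$. These sets increase with $s$. By Carathéodory's theorem, each $\theta\in K_s$ is a convex combination of points $\theta_0,\dots,\theta_d$ with $N_{\mathcal X}(\theta_k,s)<T$. By (2), $f_j(\theta)\le\max_kf_j(\theta_k)$ for every $j$. Consequently,

$$
N_{\mathcal X}(\theta,s)\le(d+1)T\qquad\text{for }\theta\in K_s.\tag{10}
$$

Let $J_j=\{f_j\ge\delta\}$ and $\mathcal A=\{j\in\mathcal X:t_j\,\mu(J_j\cap K_{t_j})>u\}$.

(Size.) Fix $\theta$ and consider the schools $j\in\mathcal X$ with $\theta\in J_j\cap K_{t_j}$. Applying (10) at the smallest of their utilities shows that there are at most $(d+1)T/\delta$ of them. For each one, $\delta t_j$ is at most the expected utility of $\mathcal X$ given $\theta$. Taking expectations,

$$
\sum_{j\in\mathcal X}t_j\,\mu(J_j\cap K_{t_j})\le(d+1)T\,v(\mathcal X)/\delta^2,
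$$

which bounds $|\mathcal A|$.

(Exceptional set.) Fix $s$ and put $\tau=u/(2\eta s)$. Let $W$ be the sum of the indicators of those $J_j$ with $j\in\mathcal X$, $t_j\ge s$, and $\mu(J_j)\ge\tau$. Suppose that $(\theta,s)$ is exceptional because of school $j$. Then $s\le t_j$ and $\theta\in J_j\cap K_s$. By (8), $\mu(J_j)\ge D(\theta)/2\ge\tau$, so $W(\theta)\ge1$. By (8) again, and because $j\notin\mathcal A$,

$$
D_{K_s}(\theta)\le2\mu(J_j\cap K_{t_j})\le2u/s=4\eta\tau.
$$

Lemma 4 now bounds the measure of the exceptional $\theta$ by $C\eta^c\int\min\{1,W\}\,d\mu$. Since $\min\{1,W\}\le(1-q_{\mathcal X}(\cdot,s))/\delta$, integrating over $s$ completes the proof. ∎

### 3.4 Dividing boxes into small groups

The next lemma is in the spirit of known results on the asymptotic dimension of symmetric spaces (Carlsson and Goldfarb 2004). We give a direct proof by the shifted-grid method of Hochbaum and Maass (1985).

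**Lemma 6** (Clustering matrices). *For all $n$, $M\ge1$, and $\beta>0$, there is an $M'$ with the following property. Every finite family of positive definite $n\times n$ matrices can be partitioned into clusters so that members of the same cluster are $M'$-comparable, and at most a $\beta$-fraction of the members are $M$-comparable to a member of another cluster.*

*Proof.* Call $M$-comparable members *neighbors*. In this proof, $O(1)$ denotes a bound depending only on $n$, $M$, and $\beta$.

We refine the trivial partition in $n$ rounds. In each round, the members of a cluster receive vectors $y_i$ of dimension at most $n$, such that neighbors in the cluster differ by at most some $B=O(1)$ in each coordinate. We split the cluster along a uniformly shifted grid of side $2n^2B/\beta$. A given member is newly separated from some neighbor with probability at most $\beta/n$. Hence, for some choice of shifts, at most a $\beta$-fraction of the members are ever separated from a neighbor. It remains to specify the $y_i$.

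(Round 0.) Write $Q_i=U_i^{\mathsf T}\Delta_iU_i$, with $U_i$ unit upper triangular and $\Delta_i$ diagonal. The $k$th entry of $\Delta_i$ is the minimum of $x^{\mathsf T}Q_ix$ subject to $x_k=1$ and $x_l=0$ for $l>k$. We may therefore take $y_i$ to be the logarithm of the diagonal of $\Delta_i$, with $B=\log(2M)$.

In each resulting cluster, let $\Delta$ be the diagonal factor of one member and put $P_i=\Delta^{1/2}U_i\Delta^{-1/2}$. This matrix is unit upper triangular, and $Q_i$ is $O(1)$-comparable to $\Delta^{1/2}P_i^{\mathsf T}P_i\Delta^{1/2}$. Thus $Q_i$ and $Q_j$ are $O(1)$-comparable exactly when $P_iP_j^{-1}$ and $P_jP_i^{-1}$ have $O(1)$ entries.

(Round $r=1,\dots,n-1$.) Suppose that superdiagonals $1,\dots,r-1$ of $P_iP_j^{-1}$ are $O(1)$ whenever $i$ and $j$ share a cluster. Fix a member $o$ of the cluster and let $y_i$ be the $r$th superdiagonal of $P_iP_o^{-1}$. The identity $P_iP_o^{-1}=(P_iP_j^{-1})(P_jP_o^{-1})$ shows that the $r$th superdiagonal of $P_iP_j^{-1}$ is $y_i-y_j+O(1)$. Therefore $y_i-y_j=O(1)$ for neighbors, as required. After the split, the supposition holds for $r+1$.

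After the last round, all entries of $P_iP_j^{-1}$ are $O(1)$ within each cluster. ∎

A *box* is a set $J\times(0,t]$, where $J$ is a halfspace.

**Lemma 7** (Groups). *For each $\beta>0$ there is an integer $b^*=b^*(d,\beta)$ with the following property. Any $n$ boxes of $\nu$-measure at most $u$ can be partitioned into groups of size at most $b^*$ so that the points lying in boxes from two different groups have total measure at most $\beta nu$.*

*Proof.* Boxes of measure zero may form groups of their own, so we ignore them. *Trim* each box $J_j\times(0,t_j]$ by keeping only the points with $D(\theta)\ge\eta\mu(J_j)$ and $s\ge\eta t_j$. By Lemma 2, we can choose $\eta=\eta(d,\beta)$ so that each box loses measure at most $\beta u/3$.

Associate with box $j$ the block-diagonal matrix with blocks $Q_{J_j}$, $\mu(J_j)$, and $t_j$. Suppose that trimmed boxes $i$ and $j$ share a point $(\theta,s)$. Then $\eta t_i\le t_j$, and by (8), $\eta\mu(J_i)\le D(\theta)\le2\mu(J_j)$. The same holds with $i$ and $j$ exchanged. Together with Lemma 3(a), this shows that their matrices are $M$-comparable for some $M=M(d,\beta)$.

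Apply Lemma 6 with fraction $\beta/3$. By Lemma 3(b), the union of the boxes in any cluster has measure at most $M''u$, where $M''=M''(d,\beta)$. Let $b^*=\lceil3M''/\beta\rceil$. Clusters of size at most $b^*$ become groups, and larger clusters are broken into singletons.

A point in boxes from two different groups lies in a part removed by trimming, or in a box with a neighbor in another cluster, or in a box of a broken cluster. Each of these three sets has measure at most $\beta nu/3$. ∎

## 4 Homogeneous and nearly homogeneous application costs

In this section, unless stated otherwise, $H$ is an integer and the fees lie in $\{1,\dots,\kappa\}$ for a constant $\kappa$. The case $\kappa=1$ is a limit on the number of applications.

### 4.1 NP-hardness

With equal fees, both the independent model and the common-score model can be solved exactly in polynomial time. The models between them are harder.

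**Theorem 1** (One factor is hard). *Problem (1) is NP-hard even if all $g_j=t_j=1$, the score $\theta$ is real and takes finitely many values, and the $f_j$ are nondecreasing functions given by a table. This case has no FPTAS unless P = NP.*

*Proof.* We reduce from exact cover by 3-sets (Garey and Johnson 1979). Let $S_1,\dots,S_m$ be 3-element subsets of $\{1,\dots,n\}$, where $n=3H$ and $m>H$. Put $r=1-n^{-2}$. For $\theta\in\{1,\dots,n\}$, let

$$
\Pr[\theta]=r^{-H\theta}/\Gamma,\qquad f_j(\theta)=1-r^{\,\theta+\mathbf 1[\theta\in S_j]},
$$

where $\Gamma$ is the normalizing constant. Since $r^{Hn}\ge2/3$, we have $\Gamma\le3n/2$. Each $f_j$ is nondecreasing, and all numbers have polynomial length.

We may restrict attention to portfolios of exactly $H$ schools. If $k_\theta$ of the chosen sets contain $\theta$, then $\sum_\theta k_\theta=n$ and $v(\mathcal X)=1-\Gamma^{-1}\sum_\theta r^{k_\theta}$. For every integer $k\ge0$,

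$$
r^k\ge r-r(1-r)(k-1)+(1-r)^2\,\mathbf 1[k=0].
$$

An exact cover therefore has valuation $1-nr/\Gamma$, and every other portfolio falls short of this by at least $2/(3n^5)$. Since $v\le1$, a $(1-1/(2n^5))$-approximation decides whether an exact cover exists. ∎

### 4.2 Local optima are nearly global

**Definition 2** (Local optimality). A feasible portfolio $\mathcal X$ is *$(b,\varepsilon)$-locally optimal* if $v(\mathcal X')\le(1+\varepsilon/H)\,v(\mathcal X)$ for every feasible $\mathcal X'$ with $|\mathcal X\triangle\mathcal X'|\le b$.

**Theorem 2** (Local optima are nearly global). *For all $d$, $\kappa$, and $\varepsilon\in(0,1)$, there is a computable integer $b=b(d,\kappa,\varepsilon)$ such that, in every $d$-factor market with fees in $\{1,\dots,\kappa\}$, every $(b,\varepsilon)$-locally optimal portfolio is $(1-21\varepsilon)$-optimal.*

*Proof.* (Parameters.) We define a sequence $1=\ell_0<\ell_1<\cdots$. Given $\ell_k$, choose the following in order:

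1. $L$ so that the factor $C\eta^c$ of Lemma 4 is at most $\varepsilon$ when $\eta=\ell_k/(\varepsilon L)$;
2. $b^*$ from Lemma 7 with $\beta=\varepsilon/L$, and $b_k=(2\kappa b^*+1)b^*$;
3. $T=4b_k/\varepsilon$, $\delta=\varepsilon/(4b_kT)$, and $\Lambda=3\kappa^2(d+1)T^2/(\varepsilon\delta^3)$;
4. $\eta$ so that the factor $C\eta^c/\delta$ of Lemma 5 is at most $\varepsilon$;
5. $\ell_{k+1}=\max\{2\ell_k,\Lambda/\eta\}$.

Let $b=\max\{b_k:0\le k<1/\varepsilon\}$. None of these numbers depends on the market.

(Setup.) Let $\mathcal X$ be $(b,\varepsilon)$-locally optimal, let $\mathcal O$ be optimal, and put $V=v(\mathcal O)$ and $\lambda=V/H$. We may assume $V>0$. Pad both portfolios with *dummy* schools, having $f_j=0$ and $g_j=1$, until each costs exactly $H$. It remains true that no feasible exchange of at most $b$ schools increases $v(\mathcal X)$ by more than $\varepsilon\lambda$. Note that $v(\mathcal X\cup\mathcal O)\le2V$.

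We claim that

$$
\int q_{\mathcal X}\,p_j\,d\nu=v(\mathcal X\cup\{j\})-v(\mathcal X)\le3\kappa^2\lambda\qquad\text{for all }j\notin\mathcal X.\tag{11}
$$

If $H<\kappa^2$, this follows from $v(\{j\})\le V$. Otherwise $\mathcal X$ contains at least $H/(2\kappa^2)$ disjoint sets of $\kappa$ schools. By (4), removing one of them, say $\mathcal R$, loses at most $2\kappa^2\lambda$. Exchanging $\mathcal R$ for $j$ is feasible, so the marginal value of $j$ given $\mathcal X\setminus\mathcal R$ is at most $(2\kappa^2+\varepsilon)\lambda$. Submodularity gives (11).

(Choice of scale.) The *middle regions* $\{\ell_k\lambda<sD(\theta)<\ell_{k+1}\lambda\}$ for $0\le k<1/\varepsilon$ are disjoint. Fix $k$ so that the integral of $1-q_{\mathcal X\cup\mathcal O}$ over the $k$th is at most $2\varepsilon V$, and use the parameters belonging to this $k$. Call a point *shallow* if $sD(\theta)\le\ell_k\lambda$ and *deep* if $sD(\theta)\ge\ell_{k+1}\lambda$.

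(Heads and groups.) For $j\in\mathcal X\cup\mathcal O$, define a halfspace $J_j$ and a function $f_j^-$ as follows. If $t_j\le L\lambda$, let $J_j=\mathbb R^d$ and $f_j^-=0$. Otherwise let $J_j=\{a_j\cdot\theta\ge z_j\}$, with $z_j$ chosen so that $\mu(J_j)=L\lambda/t_j$, and let $f_j^-=\min\{f_j,F_j(z_j)\}$. In both cases $f_j=f_j^-$ outside $J_j$. For $y>0$, each nonempty set $\{f_j^-\ge y\}$ is a halfspace of measure at least $L\lambda/t_j$.

Call the box $J_j\times(0,t_j]$ the *head* of school $j$. There are at most $2H$ heads, each of measure at most $L\lambda$. Lemma 7 divides $\mathcal X\cup\mathcal O$ into groups of size at most $b^*$ so that the points in heads from two different groups have measure at most $2\varepsilon V$.

(The target portfolio.) Apply Lemma 5 with $u=\Lambda\lambda$. The core $\mathcal A$ of any feasible portfolio then satisfies

$$
|\mathcal A|\le\frac{\varepsilon\delta H}{3\kappa^2T},\tag{12}
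$$

and its exceptional set has measure at most $\varepsilon V$.

Let $\mathcal A_0$ be the core of $\mathcal X$. We make room for it in $\mathcal O$. Since $|\mathcal O|\ge H/\kappa$, (12) implies that $\mathcal O$ contains at least $1/\varepsilon$ disjoint sets of $\kappa|\mathcal A_0|$ schools. By (4), removing one of them, say $\mathcal R_0$, loses at most $\varepsilon V$. (If $\mathcal A_0$ is empty, so is $\mathcal R_0$.) Let $\mathcal Y$ be $(\mathcal O\setminus\mathcal R_0)\cup\mathcal A_0$, padded with new dummies to cost exactly $H$. Each new dummy forms its own group. Then

$$
v(\mathcal Y)\ge(1-\varepsilon)V,\qquad\mathcal A_0\subseteq\mathcal X\cap\mathcal Y,
$$

and every school of $\mathcal Y$ other than a dummy lies in $\mathcal X\cup\mathcal O$. We may assume $\mathcal Y\ne\mathcal X$. Let $\mathcal A_1$ be the core of $\mathcal Y\setminus\mathcal X$.

(Balanced exchanges.) Intersect each group with $\mathcal X\triangle\mathcal Y$ and discard the empty ones. For each resulting set $\mathcal G$, the imbalance $g(\mathcal G\cap\mathcal X)-g(\mathcal G\cap\mathcal Y)$ is an integer in $[-\kappa b^*,\kappa b^*]$, and the imbalances sum to zero. Order them so that every partial sum stays in this interval, by always choosing a term whose sign opposes a nonzero partial sum. By the pigeonhole principle, some nonempty run of at most $2\kappa b^*+1$ terms sums to zero. Merge the corresponding sets, put them aside, and repeat.

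This partitions $\mathcal X\triangle\mathcal Y$ into sets $\mathcal G_1,\dots,\mathcal G_r$ of size at most $b_k$ with $g(\mathcal X\triangle\mathcal G_i)=H$. Each $\mathcal G_i$ meets $\mathcal X$, so $r\le H$. By (5) and local optimality,

$$
v(\mathcal Y)-v(\mathcal X)\le\varepsilon V+\int\operatorname{err}\,d\nu.\tag{13}
$$

We bound the integral region by region.

(Middle points.) By Lemma 1(a) and the choice of $k$, these contribute at most $2\varepsilon V$.

(Deep points.) The exceptional sets of $\mathcal X$ and $\mathcal Y\setminus\mathcal X$ contribute at most $2\varepsilon V$, since $\operatorname{err}\le1$. At every other deep point, Lemma 1(c) applies with $\mathcal A=\mathcal A_1$, because $\mathcal X\setminus\mathcal Y$ avoids $\mathcal A_0$. By (3), (11), and (12), those points contribute at most

$$
\varepsilon\int\min\{1,N_{\mathcal X\cup\mathcal O}\}\,d\nu+\frac T\delta\,|\mathcal A_1|\cdot3\kappa^2\lambda\le4\varepsilon V+\varepsilon V.
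$$

The total is at most $7\varepsilon V$.

(Shallow points.) Points in heads from two different groups contribute at most $2\varepsilon V$. At any other point, the schools of $\mathcal X\triangle\mathcal Y$ whose heads contain the point all lie in a single $\mathcal G_i$. Every other school $j$ of $\mathcal X\triangle\mathcal Y$ is a dummy or has $p_j=f_j^-(\theta)\mathbf 1[s\le t_j]$. By Lemma 1(a) and (b),

$$
\operatorname{err}\le\min\{1,W_1\}+\min\{1,W_2\},\qquad W_1=\sum_{j:\,t_j>s/\varepsilon}f_j,\qquad W_2=\sum_{j:\,s\le t_j\le s/\varepsilon}f_j^-,
$$

where both sums run over $\mathcal X\cup\mathcal O$.

Since $W_1(\theta,s)\le N_{\mathcal X\cup\mathcal O}(\theta,s/\varepsilon)$, a change of variables and (3) give $\int\min\{1,W_1\}\,d\nu\le4\varepsilon V$.

For fixed $s$, the function $W_2$ is an increasing limit of positive combinations of indicators of halfspaces, namely superlevel sets of the $f_j^-$. Each has measure at least $\tau=\varepsilon L\lambda/s$. Shallow points have $D(\theta)\le\tau\,\ell_k/(\varepsilon L)$. Apply Lemma 4 with $K=\mathbb R^d$ and integrate over $s$. By the choice of $L$, the integral of $\min\{1,W_2\}$ over the shallow points is at most $\varepsilon\int\min\{1,N_{\mathcal X\cup\mathcal O}\}\,d\nu\le4\varepsilon V$. The total is at most $10\varepsilon V$.

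(Conclusion.) The three regions give $\int\operatorname{err}\,d\nu\le19\varepsilon V$. By (13), $v(\mathcal X)\ge v(\mathcal Y)-20\varepsilon V\ge(1-21\varepsilon)V$. ∎

### 4.3 Polynomial-time approximation scheme

The geometry appears only in the analysis. The algorithm never examines $\rho$, the $a_j$, or the $F_j$.

> **Algorithm 1:** Local search.
>
> **Input:** Fees $g\in\{1,\dots,\kappa\}^m$, budget $H$, a routine that evaluates $v$.
> **Parameters:** Tolerance $\varepsilon$, exchange size $b=b(d,\kappa,\varepsilon)$.
>
> 1. Let $\mathcal X$ be the most valuable singleton.
> 2. While some feasible $\mathcal X'$ has $|\mathcal X\triangle\mathcal X'|\le b$ and $v(\mathcal X')>(1+\varepsilon/H)v(\mathcal X)$, replace $\mathcal X$ by $\mathcal X'$.
> 3. Return $\mathcal X$.

**Theorem 3** (Validity of Algorithm 1). *In a $d$-factor market, Algorithm 1 returns a $(1-21\varepsilon)$-optimal portfolio after $O(\kappa\varepsilon^{-1}m^{b+1}\log m)$ evaluations of $v$.*

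*Proof.* Accuracy follows from Theorem 2. The initial valuation is at least $1/m$ times the optimum, so there are $O(H\varepsilon^{-1}\log m)$ iterations, and $H<\kappa m$. Each iteration inspects $O(m^b)$ portfolios. ∎

Exact evaluation is unnecessary. If valuations are estimated with relative error $\varepsilon/(10H)$ and the threshold in line 2 is lowered to $1+\varepsilon/(2H)$, then each move gains a factor of at least $1+\varepsilon/(5H)$, and the output is still $(b,\varepsilon)$-locally optimal.

Such estimates can be obtained by the sampling method of Karp et al. (1989). Draw $j\in\mathcal X$ with probability proportional to $v(\{j\})$, and then draw $Z$ conditional on $Z_j=1$. The ratio $\max_{i\in\mathcal X}t_iZ_i/\sum_{i\in\mathcal X}t_iZ_i$ lies in $[1/m,1]$ and has mean $v(\mathcal X)/\sum_{i\in\mathcal X}v(\{i\})$. Polynomially many draws therefore suffice, however small the admissions probabilities are. In a probit model, each draw requires only a truncated normal variable and a conditional Gaussian vector.

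**Corollary 1** (Fees in a bounded ratio). *For fixed $d$ and $\kappa$, given a routine that evaluates $v$, problem (1) has a PTAS in $d$-factor markets with real fees in $[1,\kappa]$.*

*Proof.* Let $\varepsilon$ be small. If $H\le\kappa/\varepsilon$, enumerate all feasible portfolios. Otherwise, round the fees up and the budget down to multiples of $\varepsilon$, and apply Theorem 3 in units of $\varepsilon$.

Every portfolio of original cost at most $(1-2\varepsilon)H$ remains feasible. If the optimum costs more, it contains $\Omega(1/\varepsilon)$ disjoint sets with costs in $[2\varepsilon H,3\varepsilon H]$. By (4), removing one of them loses only an $O(\varepsilon)$-fraction of its valuation. ∎

### 4.4 The role of the assumptions

**Proposition 2** (Limits of the model). *Let all $g_j=t_j=1$, and suppose that P ≠ NP.*

*(a) If (2) holds but $\mu$ is arbitrary, there is no PTAS for $d=4$.*

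*(b) If $\mu$ is uniform on $[0,1]^2$ but the $f_j$ are only assumed nondecreasing in each coordinate, no polynomial-time algorithm achieves a constant ratio above $1-1/e$.*

*Proof.* (a) Take $\mu$ uniform on a finite set and let each $f_j$ be the indicator of a halfspace. This is maximum coverage by halfspaces in $\mathbb R^4$, which is APX-hard (Badanidiyuru et al. 2012).

(b) Consider a maximum coverage instance with sets $S_j\subseteq\{1,\dots,n\}$. For a large constant $B$, let

$$
R_i=[1-B^{-i},1]\times[1-B^{\,i-n-1},1],
$$

and let $f_j$ be the indicator of $\bigcup_{i\in S_j}R_i$. Each rectangle has area $B^{-n-1}$, and at most a $(2/B)$-fraction of it meets the others. A portfolio covering $k$ elements therefore has valuation between $(1-2/B)kB^{-n-1}$ and $kB^{-n-1}$. Maximum coverage is NP-hard to approximate within any constant above $1-1/e$ (Feige 1998), and the claim follows. ∎

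## 5 Heterogeneous application costs

When fees are arbitrary, small exchanges cannot trade one expensive school for many cheap ones. For a single score, a different method applies, and it has an explicit running time.

In this section, the fees are positive integers written in binary, $\theta$ takes finitely many real values, and the $f_j$ are nondecreasing functions given by a table. A continuous score reduces to this case by rounding its upper-tail probability up to a power of $1+\varepsilon$ and merging the tail probabilities below $\varepsilon\max_jv(\{j\})/\max_jt_j$. This changes each feasible valuation by $O(\varepsilon)$ times the optimum.

Let $1/\varepsilon\ge2$ be an integer. Round each $t_j$ down to a power $(1+\varepsilon)^{k_j}$, and call the schools with equal $k_j$ a *class*.

### 5.1 A concave relaxation

For a set of schools $\mathcal B$, a subset $\mathcal A\subseteq\mathcal B$, and $x\in[0,1]^{\mathcal B\setminus\mathcal A}$, define

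$$
\Phi(\mathcal A,x)=\int\Bigl(1-q_{\mathcal A}\exp\Bigl(-\sum_jx_j\min\{p_j,\varepsilon\}\Bigr)\Bigr)d\nu.
$$

This function is concave in $x$. Gravin et al. (2024) use a Poisson relaxation of this kind for independent variables. The next lemma shows that it remains accurate under a common score once a few safe schools are fixed.

**Lemma 8** (Accuracy of the relaxation).

*(a) If we apply to $\mathcal A$, and to each other $j\in\mathcal B$ independently with probability $x_j$, then the expected valuation is at least $\Phi(\mathcal A,x)$.*

*(b) Every $\mathcal X\subseteq\mathcal B$ has a subset $\mathcal A$, with at most $n=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ schools from each class, such that $\Phi(\mathcal A,\mathbf 1_{\mathcal X\setminus\mathcal A})\ge(1-\varepsilon)v(\mathcal X)$.*

*Proof.* Part (a) follows from $1-x_jp_j\le\exp(-x_j\min\{p_j,\varepsilon\})$.

For (b), the sets $\{f_j\ge\varepsilon\}$ are nested. From each class, put into $\mathcal A$ the $n$ schools of $\mathcal X$ whose sets are largest, or all of them if there are fewer. Fix a point. If some $j\in\mathcal X\setminus\mathcal A$ has $p_j\ge\varepsilon$, then so do $n$ members of $\mathcal A$. In that case $q_{\mathcal A}\le\varepsilon$, and the integrand is at least $1-\varepsilon$. Otherwise $e^{-p_j}\le(1-p_j)^{1-\varepsilon}$ for all $j\in\mathcal X\setminus\mathcal A$, and the integrand is at least $1-q_{\mathcal X}^{1-\varepsilon}\ge(1-\varepsilon)(1-q_{\mathcal X})$. ∎

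### 5.2 Polynomial-time approximation scheme

Let $r=\lceil\log_{1+\varepsilon}(1/\varepsilon)\rceil$, and place school $j$ in *tier* $\lfloor k_j/r\rfloor$. Given an *offset* $o$, discard the tiers congruent to $o$ modulo $1/\varepsilon$. The runs of tiers that remain are called *blocks*. Each has at most $r/\varepsilon$ classes. Utilities in blocks that are $i$ apart differ by a factor of at least $\varepsilon^{-i}$. Summing a geometric series in each outcome gives, for every portfolio $\mathcal X$,

$$
v(\mathcal X)\ge(1-\varepsilon)\sum_{\text{blocks }\mathcal B}v(\mathcal X\cap\mathcal B).\tag{14}
$$

Let $\zeta=\varepsilon\max_jv(\{j\})/m$, which we may assume is positive. The *cost* of a pair $(\mathcal A,x)$ is $g(\mathcal A)+\sum_jg_jx_j$. The algorithm combines the relaxation with partial enumeration (Sviridenko 2004) and pipage rounding (Ageev and Sviridenko 2004).

> **Algorithm 2:** One factor and arbitrary fees.
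>
> For each offset and each feasible $\mathcal P$ with $|\mathcal P|\le1/\varepsilon$:
>
> 1. Delete every $j$ with $v(\mathcal P\cup\{j\})-v(\mathcal P)>\varepsilon v(\mathcal P)$. Subtract $g(\mathcal P)$ from the budget and set the fees in $\mathcal P$ to zero.
> 2. Consider each nonempty block $\mathcal B$, each $\mathcal A\subseteq\mathcal B$ with $|\mathcal A|\le nr/\varepsilon$, and each *target* $z\in\{0,\zeta,\dots,(m^2/\varepsilon)\zeta\}$. Let $h$ be the least integer, if any, such that $\Phi(\mathcal A,x)\ge z$ is attainable at cost at most $h$. Find a *candidate* $(\mathcal A,x)$ of cost at most $h$ with $\Phi(\mathcal A,x)\ge z-\zeta$.
> 3. Choose one candidate per block so as to maximize the sum of the targets within the budget. Combine them into a vector $x\in[0,1]^{\mathcal C}$ that equals one on $\mathcal P$ and on the chosen sets $\mathcal A$.
> 4. Round $x$ at constant cost until at most one coordinate is fractional, and set that coordinate to zero.
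>
> Return the best portfolio found.

**Theorem 4** (Validity of Algorithm 2). *Algorithm 2 returns a $(1-7\varepsilon)$-optimal portfolio in time $m^{O(\varepsilon^{-3}\log^2(1/\varepsilon))}$ times a polynomial in the input length.*

*Proof.* (Computation time.) The enumeration of $\mathcal A$ dominates, and $nr/\varepsilon=O(\varepsilon^{-3}\log^2(1/\varepsilon))$. In line 2, for a trial budget we maximize the concave function $\Phi(\mathcal A,\cdot)$ to within $\zeta$ by the ellipsoid method, and accept if the value is at least $z-\zeta$. Every trial budget of at least $h$ is accepted, so bisection over the integers ends at an accepted budget of at most $h$. Line 3 is a multiple-choice knapsack problem with polynomially bounded integer profits $z/\zeta$, which dynamic programming solves exactly.

(Accuracy.) Let $\mathcal O$ be optimal for the rounded utilities, with valuation $V$. If $|\mathcal O|\le1/\varepsilon$, take $\mathcal P=\mathcal O$. Otherwise order $\mathcal O$ greedily by marginal value and let $\mathcal P$ consist of its first $1/\varepsilon$ schools. By submodularity, line 1 deletes no school of $\mathcal O$.

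Each school is discarded under exactly one offset. Hence, for some offset, $\sum_{\mathcal B}v(\mathcal O\cap\mathcal B)\ge(1-\varepsilon)V$. Apply Lemma 8(b) to each $\mathcal O\cap\mathcal B$. The candidates chosen in line 3 then have total $\Phi$-value at least

$$
(1-\varepsilon)^2V-2m\zeta\ge(1-4\varepsilon)V.
$$

Let $v(x)$ be the expected valuation when each $j$ is included independently with probability $x_j$. Lemma 8(a) and (14) give $v(x)\ge(1-5\varepsilon)V$.

The function $v(x)$ is multilinear with nonpositive mixed partial derivatives. It is therefore convex along the direction $e_i/g_i-e_j/g_j$, which preserves cost. While two coordinates $i$ and $j$ are fractional, moving to the better endpoint in this direction makes one of them integral without decreasing $v(x)$. By line 1 and submodularity, dropping the last fractional coordinate loses at most $\varepsilon v(\mathcal P)\le\varepsilon V$. The rounding of the utilities accounts for the final $\varepsilon$. ∎

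## 6 Conclusion and ideas for future research

Imperfect correlation makes the college application problem NP-hard even with equal fees. With a fixed number of log-concave factors, however, the problem can still be approximated to any accuracy, and a student needs only to check exchanges of bounded size. The table summarizes what is known. Negative statements assume P ≠ NP.

| Admissions model | Fees | Status | Reference |
|---|---|---|---|
| Independent | Equal | Exact | Chade and Smith (2006); Kapur and Hong (2022) |
| Independent | Arbitrary | FPTAS | Kapur and Hong (2022) |
| One score, known cutoffs | Equal | Exact | Ali and Shorrer (2025) |
| One score, random cutoffs | Arbitrary | PTAS, no FPTAS | Theorems 1 and 4 |
| $d$ log-concave factors, $d$ fixed | Bounded ratio | PTAS, no FPTAS | Theorems 1–3, Corollary 1 |
| Four factors, arbitrary law | Equal | No PTAS | Badanidiyuru et al. (2012) |
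| Two factors, general monotone rules | Equal | $1-1/e$ is optimal | Proposition 2 |

Three questions remain open.

### 6.1 The size of the exchanges

The constant $b$ in Theorem 2 comes from $1/\varepsilon$ rounds of parameter choices and is far too large for computation. Theorem 2 is thus a structural and complexity result, and we make no claim about the practical speed of Algorithm 1. It would be valuable to know whether exchanges of size polynomial in $1/\varepsilon$ suffice.

### 6.2 Several factors with arbitrary fees

Our schemes do not cover $d\ge2$ together with an unbounded ratio of fees. The geometry of Section 3 does not involve fees, so the missing ingredient appears to be an algorithm that combines it with the relaxation of Section 5.

### 6.3 Many factors

Our constants depend on $d$ through (7), Carathéodory's theorem, and Lemma 6. We do not know whether the ratio $1-1/e$ can be improved for the probit model with an unrestricted covariance matrix.

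## References

Ageev, Alexander, and Maxim Sviridenko. 2004. "Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee." *Journal of Combinatorial Optimization* 8 (3): 307–28.

Ali, S. Nageeb, and Ran I. Shorrer. 2025. "Hedging When Applying: Simultaneous Search with Correlation." *American Economic Review* 115 (2): 571–98.

Badanidiyuru, Ashwinkumar, Robert Kleinberg, and Hooyeon Lee. 2012. "Approximating Low-Dimensional Coverage Problems." In *Symposium on Computational Geometry*. arXiv:1112.0689.

Bárány, Imre, and David Larman. 1988. "Convex Bodies, Economic Cap Coverings, Random Polytopes." *Mathematika* 35 (2): 274–91.

Bhore, Sujoy, Timothy M. Chan, and Pasin Manurangsi. 2026. "Approximation Algorithms for Geometric Maximum Coverage." arXiv:2607.29160.

Bringmann, Karl, Sergio Cabello, and Michael Emmerich. 2017. "Maximum Volume Subset Selection for Anchored Boxes." In *Symposium on Computational Geometry*.

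Carlsson, Gunnar, and Boris Goldfarb. 2004. "On Homological Coherence of Discrete Groups." *Journal of Algebra* 276 (2): 502–14.

Chade, Hector, and Lones Smith. 2006. "Simultaneous Search." *Econometrica* 74 (5): 1293–1307.

Chan, Timothy M., and Sariel Har-Peled. 2012. "Approximation Algorithms for Maximum Independent Set of Pseudo-Disks." *Discrete & Computational Geometry* 48 (2): 373–92.

Chaplick, Steven, Minati De, Alexander Ravsky, and Joachim Spoerhase. 2018. "Approximation Schemes for Geometric Coverage Problems." In *European Symposium on Algorithms*. arXiv:1607.06665.

Che, Yeon-Koo, Julien Grenet, and YingHua He. 2025. "Allocating Students to Schools: Theory, Methods, and Empirical Insights." In *Handbook of the Economics of Matching*, vol. 2. arXiv:2512.20353.

Feige, Uriel. 1998. "A Threshold of ln *n* for Approximating Set Cover." *Journal of the ACM* 45 (4): 634–52.

Garey, Michael, and David Johnson. 1979. *Computers and Intractability.* New York: W. H. Freeman.

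Gravin, Nick, Yixuan Even Xu, and Renfei Zhou. 2024. "Bidder Selection Problem in Position Auctions: A Fast and Simple Algorithm via Poisson Approximation." In *The ACM Web Conference*.

Hagelstein, Paul, and Ioannis Parissis. 2014. "Solyanik Estimates in Harmonic Analysis." In *Special Functions, Partial Differential Equations, and Harmonic Analysis.* Springer.

Hochbaum, Dorit, and Wolfgang Maass. 1985. "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI." *Journal of the ACM* 32 (1): 130–36.

Kapur, Max, and Sung-Pil Hong. 2022. "The College Application Problem." arXiv:2205.01869.

Karp, Richard, Michael Luby, and Neal Madras. 1989. "Monte-Carlo Approximation Algorithms for Enumeration Problems." *Journal of Algorithms* 10 (3): 429–48.

Larroucau, Tomás, and Ignacio Ríos. 2020. "Do 'Short-List' Students Report Truthfully? Strategic Behavior in the Chilean College Admissions Problem." Working paper.

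Liu, Yu. 2026. "A PTAS for Non-Adaptive Stochastic Top-*k* Sum under General Combinatorial Constraints." arXiv:2609.03685.

Lovász, László, and Santosh Vempala. 2007. "The Geometry of Logconcave Functions and Sampling Algorithms." *Random Structures & Algorithms* 30 (3): 307–58.

Macbeath, A. M. 1952. "A Theorem on Non-Homogeneous Lattices." *Annals of Mathematics* 56 (2): 269–93.

Mehta, Aranyak, Uri Nadav, Alexandros Psomas, and Aviad Rubinstein. 2020. "Hitting the High Notes: Subset Selection for Maximizing Expected Order Statistics." arXiv:2012.07935.

Mustafa, Nabil, and Saurabh Ray. 2010. "Improved Results on Geometric Hitting Set Problems." *Discrete & Computational Geometry* 44 (4): 883–95.

Pafis, Minas. 2026. "Economic Cap Coverings for Log-Concave Measures." arXiv:2611.29013.

Segev, Danny, and Sahil Singla. 2021. "Efficient Approximation Schemes for Stochastic Probing and Prophet Problems." In *ACM Conference on Economics and Computation*. arXiv:2007.13121.

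Sviridenko, Maxim. 2004. "A Note on Maximizing a Submodular Set Function Subject to a Knapsack Constraint." *Operations Research Letters* 32 (1): 41–43.
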